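\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\Reg{{\rm Reg}}
\def\Fluc{{\rm fluc}}

\begin{document}
\title{Unbounded Losses and Arbitrary Pools of Experts: the Price of Unknown Magnitudes Is an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction with expert advice is studied for an arbitrary pool of experts, an arbitrary symmetric set of loss vectors, and one-step losses of unrestricted magnitude. We compare with the best learner who is told beforehand all the magnitudes that will occur, but not their order. In every game, one algorithm that is told nothing nearly matches all such learners at once. If the informed learner can keep the regret below a fraction $\delta$ of the volume of the game, this algorithm keeps it below a fraction $O(\delta\log^*(1/\delta))$. The extra factor is also $O(\log^*T)$ for $T$ steps and $O(\log^*N)$ for $N$ experts. We prove that it is necessary in all three forms. It disappears when the informed learner knows only the volume and the largest magnitude. As a corollary we obtain a necessary and sufficient condition for asymptotic consistency.
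\end{abstract}

\section{Introduction}\label{intro}

In prediction with expert advice, {\it Learner} repeatedly distributes a unit weight over a pool of experts. At step $t$ expert $i$ suffers a loss $s^i_t$, and Learner suffers the weighted average of these losses. The regret is the excess of Learner's cumulative loss over that of the best expert. For $N$ experts with bounded losses, the Hedge algorithm~\cite{FS} has regret $O(\sqrt{T\ln N})$; see~\cite{CBL} for a survey.

Large pools, such as all linear predictors or all functions of a given class, can be handled because the losses of different experts are related. For bounded losses this case is also well understood: the minimax regret is described, up to a constant factor, by the sequential Rademacher complexity of Rakhlin, Sridharan and Tewari~\cite{RST}.

In this paper the magnitudes $w_t=\sup_i|s^i_t|$ are arbitrary and unknown. Poland and Hutter~\cite{PH} and Allenberg et al.~\cite{AAGO} allowed them to grow at a prescribed polynomial rate. V'yugin~\cite{V} proposed to measure the regret against the {\it volume} $v_t=w_1+\dots+w_t$, and introduced the {\it scaled fluctuation} $\Fluc(t)=w_t/v_t$. Given a non-increasing bound $\gamma(t)\ge\Fluc(t)$, his perturbed leader algorithm has expected regret
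$$
O\Big(\sqrt{1+\ln N}\,\sum_{t=1}^T\gamma(t)^{1/2}w_t\Big).
$$
He asked whether consistency is possible without the advance information $\gamma$.

For a finite pool it is possible. The algorithms of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS} and of de Rooij et al.~\cite{REGK} need no parameters and have regret
$$
O\Big(\sqrt{\textstyle\ln N\sum_t w_t^2}+\ln N\max_t w_t\Big).
$$
Orabona and P\'al~\cite{OP} obtained bounds proportional to $(\sum_t w_t^2)^{1/2}$ for linear problems with a strongly convex regularizer. Gatmiry, Schneider and Jegelka~\cite{GSJ}, sharpening Srebro, Sridharan and Tewari~\cite{SST}, showed that in finite dimension some regularizer attains the best asymptotic coefficient of $\sqrt T$ up to a constant. For classes whose complexity grows like $T^{1/r}$, Rakhlin and Sridharan~\cite{RS} proved martingale bounds in terms of the $r$-variation, with an additional factor $\log T$. Foster, Rakhlin and Sridharan~\cite{FRS} gave general conditions under which a prescribed adaptive bound is achievable.

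In these results the form of the bound is chosen first. We ask how much advance information about the magnitudes is worth in a general game, whatever the form of the optimal bound.

Call the multiset $a_T$ of the nonzero magnitudes $w_1,\dots,w_T$ the {\it profile} of the play. Let $R(a)$ be the minimax regret of a learner who is told the profile $a$ before the game starts. Every regret bound that is a symmetric function of the magnitudes is at least $R(a)$. This includes bounds for algorithms tuned with the horizon, the largest loss, the volume, or any number of norms and quantiles of the magnitudes.

Our main result, Theorem~\ref{upper} of Section~\ref{alg}, gives in every game one algorithm with
\begin{equation}\label{headline}
\Reg_T\le C\,R(a_T)\Big(1+\log^*\min\Big\{\frac{v_T}{R(a_T)},\,T,\,N\Big\}\Big)
\end{equation}
for all plays and all $T$. Here $C$ is an absolute constant, $N\le\infty$ is the number of experts, and $\log^*y$ is the number of applications of $\log_2$ needed to bring $y$ to at most $1$. No smoothness, convexity or rate of growth of the complexity is assumed.

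Theorem~\ref{lower} of Section~\ref{games} shows that the iterated logarithm in (\ref{headline}) is necessary, as a function of each of its three arguments.

Theorem~\ref{volume} shows that no such factor is paid against a learner who knows only the volume and the largest magnitude $M_T$. If $R_n$ is the minimax regret for $n$ steps with magnitudes at most $1$, one algorithm has regret
$$
O\big(M_T\,R_{\lfloor v_T/M_T\rfloor}\big),
$$
and this is optimal in every game. Corollary~\ref{consistent} then answers V'yugin's question for all pools.

The proof of (\ref{headline}) has two main ingredients. First, losses of one magnitude can be exchanged for losses of another, so only a few thresholds of a profile matter. Second, any set of vectors of $d$ thresholds can be divided into $e^{O(d^3)}$ parts, each of which costs a constant times as much as a single profile. Hedge combines the parts. Magnitudes whose squares sum to $2^{-L}$ can therefore be treated $2^{L/3}$ thresholds at a time, and iterating this gives $\log^*$.

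Our algorithms use the minimax theorem, and we make no claim of computational efficiency. Section~\ref{example} compares the two upper bounds on an example.

\section{Games with unbounded losses and a lower bound}\label{games}

Let $I$ be a pool of $N\le\infty$ experts. A {\it game} is a set $K\subseteq[-1,1]^I$ such that $\lambda K\subseteq K$ for $|\lambda|\le1$. The set $K$ is known to Learner.

\medskip
{\bf Protocol of the game}.

\noindent FOR $t=1,2,\dots$

Learner chooses a probability distribution $p_t$ on $I$.

A {\it stake} $w_t\ge0$ and a vector $x_t\in K$ are announced.

Expert $i$ suffers $s^i_t=w_tx^i_t$, and Learner suffers $\langle p_t,s_t\rangle$.

\noindent ENDFOR
\medskip

The game of~\cite{V} corresponds to $K=[-1,1]^N$ and $w_t=\max_i|s^i_t|$. If $I$ is infinite we allow finitely additive distributions, that is, positive linear functionals $p$ on the bounded functions with $\langle p,1\rangle=1$.\footnote{In online linear optimization over a weakly compact convex set $I$, such a distribution acts as a point of $I$. Convex losses reduce to this case by passing to subgradients.} Put
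$$
\Reg_T=\sum_{t=1}^T\langle p_t,s_t\rangle-\inf_i\sum_{t=1}^Ts^i_t,\qquad
v_T=\sum_{t=1}^Tw_t,\qquad M_T=\max_{t\le T}w_t .
$$

A {\it profile} is a finite multiset of positive numbers. It is {\it dyadic} if its elements are powers of two; negative exponents are allowed throughout. We write $|a|_\alpha=(\sum_{u\in a}u^\alpha)^{1/\alpha}$. The profile of the nonzero stakes of the first $T$ steps is $a_T$.

A finite play is {\it admissible} for a family $W$ of profiles if its profile is contained in a member of $W$. Let $R(W)$ be the infimum, over all algorithms, of the supremum of the regret over these plays. We write $R(a)$ for $R(\{a\})$, and $R_n$ when $a$ consists of $n$ ones. Unused stakes can be played at the end with $x_t=0$, so $R(a)$ is the quantity described in Section~\ref{intro}.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Put $\ell(y)=1+\log^*y$, and note that $\ell(2y)\le\ell(y)+1$.

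We will estimate regrets by a weighted form of the sequential Rademacher complexity. For a bounded function $z$ on $I$ let $\|z\|=\sup_iz^i-\inf_iz^i$, and let $\kappa=\sup_{x\in K}\|x\|\le2$. We exclude the case $\kappa=0$, in which all regrets vanish.

A {\it process} is a finite sum
$$
Z=\sum_t\varepsilon_tw_tx_t
$$
on a finite probability space with a filtration $({\cal F}_t)$. Here $w_t\ge0$ and $x_t\in K$ are ${\cal F}_{t-1}$-measurable, and $\varepsilon_t$ is an ${\cal F}_t$-measurable fair sign independent of ${\cal F}_{t-1}$. Let $\rho(W)$ be the supremum of $E\|Z\|$ over the processes whose stakes are always admissible for $W$.

If the steps of a process are divided into classes by a predictable rule, each class is again a process. In particular, $\rho$ is subadditive under sums of multisets. The triangle inequality and Khintchine's inequality $E|\sum_{u\in a}\varepsilon_uu|\ge\frac12|a|_2$ give
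\begin{equation}\label{basic}
\kappa\max\{\max a,\ \tfrac12|a|_2\}\le\rho(a)\le\kappa|a|_1 .
\end{equation}

\begin{lemma}\label{minimax}
For every family $W$ we have $\rho(W)\le2R(W)$. If $W$ consists of dyadic profiles, there is an algorithm $A(W)$ with regret at most $12\rho(W)$ on every play admissible for $W$.
\end{lemma}
The proof is given in Appendix~\ref{app}.

Let $\hat a$ be obtained from $a$ by rounding each element up to a power of two. Then
\begin{equation}\label{round}
R(a)/12\le\rho(\hat a)\le2\rho(a)\le4R(a).
\end{equation}
For the first inequality, run $A(\{\hat a\})$ with each pair $(w,x)$ replaced by $(\hat w,(w/\hat w)x)$. For the second, replace each pair $(\hat w,x)$ of a process by $(w,(\hat w/2w)x)$, where $w$ is an unused element of $a$ that rounds to $\hat w$.

We also use the standard bound for Hedge; see the proof of Theorem 2.2 in~\cite{CBL}. Suppose that a bound $\sum_tw_t^2\le q$ is known. The losses of any $H$ algorithms at step $t$ lie in an interval of length $\kappa w_t$. Hence their exponentially weighted mixture loses at most
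\begin{equation}\label{hedge}
\kappa\sqrt{q\ln H}
\end{equation}
more than the best of them.

The following theorem shows that a constant multiple of $R(a_T)$ cannot be guaranteed for all profiles at once.

\begin{theorem}\label{lower}
(i) For every sufficiently large $T$ there is a game with at most $T$ experts in which every algorithm has, on some play of length $T$,
$$
\Reg_T\ge c\,\ell(T)R(a_T)>0 .
$$
(ii) For every sufficiently small $\delta>0$ there is a game with finitely many experts in which every algorithm has, on some play,
$$
R(a_T)\le\delta v_T\quad\mbox{and}\quad\Reg_T\ge c\,\delta\,\ell(1/\delta)\,v_T>0 .
$$
In these plays $w_t=\max_i|s^i_t|$ for all $t$.
\end{theorem}
{\it Proof}. We construct a game in which later stakes record earlier signs. Given $k\ge1$, let $h$ be a power of two with $4k\le h<8k$.

Build a rooted tree with $k$ levels, and number its vertices $j=1,2,\dots$ level by level. Vertex $j$ has size $n_j=h^{6j}$ and stake $u_j=h^{-4j}$. Unless it is on the last level, it has one child for each sign vector $\sigma\in\{\pm1\}^{n_j}$.

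An {\it ordinary expert} chooses a sign vector at the root, moves to the corresponding child, chooses a sign vector there, and so on through all $k$ levels. There is also one special expert $*$. For $m\le n_j$ define the vector $x_{j,m}$ as follows. It equals $h^{-2j}\sigma_m$ for an ordinary expert who visits $j$ and chooses $\sigma$ there, $0$ for the other ordinary experts, and $1$ for $*$. Let $K$ consist of all $\lambda x_{j,m}$ with $|\lambda|\le1$.

To an ordinary expert $e$ we associate a play. It passes through the vertices $j$ of $e$ in order, and at each of them presents the losses $-\sigma_mu_jx_{j,m}$, $m=1,\dots,n_j$, where $\sigma$ is the choice of $e$ at $j$. The total loss of $e$ is $-k$. If $e$ is generated by fair signs, the expected loss of any algorithm is zero. So the regret is at least $k$ on one of these plays.

Fix $e$, with vertices $j_1,\dots,j_k$, and let $a$ be the profile of its play. We show that $\rho(a)\le8$. Take a process $Z$ admissible for $a$. Let $Z_{j,j'}$ be the sum of its steps in which the stake is $u_j$ and the vector is a multiple of some $x_{j',m}$. There are at most $n_j$ such steps. Below, $i$ ranges over the ordinary experts.

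If $j'\ge j$, then $\max_i|Z^i_{j,j'}|\le n_ju_jh^{-2j'}=h^{2(j-j')}$.

If $j'<j$, write $Z_{j,j'}=\sum_mz_mx_{j',m}$. By orthogonality of martingale differences, $E\sum_mz_m^2\le n_ju_j^2=h^{-2j}$. The Cauchy--Schwarz inequality gives
$$
E\max_i|Z^i_{j,j'}|\le h^{-2j'}\sqrt{n_{j'}}\,h^{-j}=h^{j'-j}.
$$
Thus all terms with $j'\ne j$ together contribute at most $2k/(h-1)\le1$ to $E\max_i|Z^i|$.

It remains to consider $j'=j$. Suppose that the choices of $i$ first differ from those of $e$ at level $r$. At earlier levels $Z^i_{j,j}=Z^e_{j,j}$. At level $r$ we have $|Z^i_{j,j}|\le1$. At later levels $Z^i_{j,j}=0$, because $i$ does not visit $j_{r+1},\dots,j_k$. Since $E|Z^e_{j,j}|\le n_j^{-1/2}$, these terms contribute at most $1+\sum_jn_j^{-1/2}\le2$.

Finally, $E|Z^*|\le|a|_2\le1$. Therefore $E\|Z\|\le2(1+2+1)=8$, and $R(a)\le96$ by Lemma~\ref{minimax}.

Let $D_r$ be the number of vertices on the first $r$ levels, counting the ordinary experts as level $k+1$. Then $D_1=1$ and
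$$
D_{r+1}\le1+D_r2^{h^{6D_r}} .
$$
So $\log^*\max\{D_r,h\}$ increases by at most a constant from one level to the next. The number of experts is at most $D_{k+1}$ and the lengths of the plays are at most $kh^{6D_k}$. Both numbers have $\log^*$ at most $Ck$. Given $T$, we can therefore take $k\ge c\,\ell(T)$ with both numbers at most $T$. Adding zero stakes at the end proves (i).

For (ii), take the game constructed for $\lfloor1/\delta\rfloor$ steps. The volume $\sum_rh^{2j_r}$ of each play is an integer not exceeding $1/\delta$. Increase it to $v=\lceil108/\delta\rceil$ by appending losses $\pm\eta x_{1,1}$ with fair signs, where $\eta$ is a small power of two. The expected regret is still at least $k$.

The squares of the appended stakes sum to at most $v\eta$. By (\ref{hedge}), applied to the experts, and Lemma~\ref{minimax}, their profile has $\rho\le1$ when $\eta$ is small enough. The whole profile then has $R\le12\cdot9\le\delta v$, whereas $k\ge c\,\ell(1/\delta)\,\delta v$. $\triangle$

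\medskip
In these plays each stake is determined by the past. So the lower bound also holds if $w_t$ is announced before $p_t$ is chosen.

\section{An algorithm that adapts to the profile}\label{alg}

In this section we assume $\kappa=1$. This is achieved by dividing $K$ by $\kappa$, which divides all regrets by $\kappa$. The ratio $v_T/R(a_T)$ is then at most doubled, so the results carry over to the original game.

For powers of two $B>0$ and $k\ge1$, let $W(B,k)$ be the family of dyadic profiles $a$ such that
$$
\rho(a)\le B\quad\mbox{and}\quad\ell(\min\{|a|_1/B,\ N\})\le k .
$$
The algorithm keeps track of a family of this form that contains the current profile. Until the first nonzero stake it predicts arbitrarily.

\medskip
{\bf Algorithm PROFILE}.

\noindent FOR $t=1,2,\dots$

Output the distribution $p_t$ proposed by the current subroutine.

Receive $(w_t,x_t)$. If $w_t=0$, go to the next step. Otherwise pass $(\hat w_t,(w_t/\hat w_t)x_t)$ to the subroutine.

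Let $B_t$ be the least power of two with $B_t\ge\rho(\hat a_t)$. Let $k_t$ be the least power of two with $\hat a_t\in W(B_t,k_t)$. Put $W_t=W(B_t,k_t)$.

If the pair $(B_t,k_t)$ has changed, replace the subroutine by a fresh copy of $A(W_t)$.

\noindent ENDFOR
\medskip

A step that causes a restart adds at most $\hat w_t\le\rho(W_t)$ to the regret. The steps strictly between it and the next such step form a play admissible for $W_t$. Regret is subadditive over time intervals, so Lemma~\ref{minimax} gives
\begin{equation}\label{restart}
\Reg_T\le13\sum_{{\rm restarts}\ t\le T}\rho(W_t).
\end{equation}
This argument uses only that $\hat a_t\in W_t$ and that $W_t$ changes only at restarts.

\begin{theorem}\label{upper}
In every game, on every play with $v_T>0$, the algorithm {\rm PROFILE} satisfies
$$
\Reg_T\le C\,R(a_T)\;\ell\Big(\min\Big\{\frac{v_T}{R(a_T)},\,T,\,N\Big\}\Big).
$$
In particular, $R(a_T)\le\delta v_T$ implies $\Reg_T\le C\delta\,\ell(1/\delta)\,v_T$.
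\end{theorem}
{\it Proof}. By (\ref{restart}) we have to estimate $\rho(W(B,k))$. Each single profile of this family has $\rho\le B$. The difficulty is that a process may choose its profile according to the signs it has seen, as in Theorem~\ref{lower}.

We first show that a stake can be replaced by larger stakes with the same sum, or by smaller stakes with the same sum of squares. To treat both cases together, fix $\alpha\in\{1,2\}$ and order the powers of two by
$$
u\preceq z\quad\Longleftrightarrow\quad
\begin{cases}u\ge z&\mbox{if }\alpha=1,\\ u\le z&\mbox{if }\alpha=2.\end{cases}
$$
Call $u^\alpha$ the {\it mass} of the stake $u$, and put $Q_a(z)=\sum_{u\in a,\ u\preceq z}u^\alpha$.

\begin{lemma}\label{exchange}
Let $b$ be a dyadic profile, and let $W$ be the family of dyadic profiles $a$ with $Q_a(z)\le Q_b(z)$ for all $z$. Then $\rho(W)\le4\rho(b)$.
\end{lemma}
{\it Proof}. Let $Z$ be admissible for $W$. For each power of two $z$, open an account holding $n_zz^\alpha$, where $n_z$ is the multiplicity of $z$ in $b$. A step with stake $u$ withdraws $u^\alpha$ from the accounts $z\preceq u$, always using the nonempty one nearest to $u$.

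No withdrawal fails. Suppose that one does, and let $a$ be the profile of the process on this outcome. Some account is still nonempty, since the total mass of $a$ is at most that of $b$. Let $z'$ be the first nonempty account in the order $\preceq$, and let $z$ be its predecessor. The failing stake is $\preceq z$. No stake $\succeq z'$ has used an account $\preceq z$, since it would have emptied $z'$ first. So the stakes $\preceq z$ alone demand more than the accounts $\preceq z$ held. This contradicts $Q_a(z)\le Q_b(z)$.

Let $\alpha=2$. Since all masses are powers of four, each withdrawal from account $z$ is a multiple of $z^2$. So a step $\varepsilon_tux_t$ receives unused elements $z_1,\dots,z_r$ of $b$ with $\sum_jz_j^2=u^2$. We represent its sign as a weighted majority, as in the lower bound of~\cite{BPS}.

Given the whole process, draw for each step, independently, uniform signs $\eta_1,\dots,\eta_r$ conditioned on ${\rm sign}\sum_j\eta_jz_j=\varepsilon_t$. Ties are broken by a fair coin. When these signs are revealed one at a time between ${\cal F}_{t-1}$ and ${\cal F}_t$, each is fair and independent of the past. Let $\mu\ge u/2$ be the mean of $|\sum_j\eta_jz_j|$ for uniform signs. Replace the step by the $r$ steps $\eta_jz_j(u/2\mu)x_t$. The new process is admissible for $b$, and its conditional expectation given the original process is $Z/2$. By Jensen's inequality, $E\|Z\|\le2\rho(b)$.

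Let $\alpha=1$. If a step withdraws the amounts $\lambda_z$, replace its stake $u$ by $z$ with probability $\lambda_z/z$, and by $0$ with the remaining probability. This is possible because $\sum_z\lambda_z/z\le\sum_z\lambda_z/u=1$. We use independent extra randomness for these choices. The new stake has mean $u$, so the new process $Z'$ satisfies $E\|Z\|\le E\|Z'\|$.

Given the original process, the number $N_z$ of stakes $z$ in $Z'$ is a sum of independent indicators with total mean at most $n_z$. Hence
$$
E(N_z-2n_z)_+\le E\,2^{N_z-2n_z}\le(e/4)^{n_z}\le1 .
$$
Divide the steps of $Z'$ into the first $n_z$ occurrences of each $z$, the next $n_z$ occurrences, and the rest. By (\ref{basic}),
$$
E\|Z'\|\le2\rho(b)+\sum_{z\le\max b}z\le2\rho(b)+2\max b\le4\rho(b).\quad\triangle
$$

The next lemma is purely combinatorial. It is a fractional relative of the theorem of B\'ar\'any and Lehel~\cite{BL} on covering by boxes. The optimal strategies of majority games in its proof are the maximal lotteries of~\cite{F}; majority tournaments were applied to covering by boxes in~\cite{ABKKW}. What we need is a number of parts that is independent of $|Y|$ and has a logarithm polynomial in $d$.

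\begin{lemma}\label{cover}
Let $Y$ be a finite set of vectors with $d$ coordinates in a set linearly ordered by $\preceq$. There is a set $\Theta$ of at most $e^{5d^3}$ vectors such that
\begin{itemize}
\item[(i)] for every $y\in Y$ some $\theta\in\Theta$ has $\theta_m\preceq y_m$ for all $m$;
\item[(ii)] for every $\theta\in\Theta$ some probability distribution $\nu$ on $Y$ has $\nu\{y:y_m\preceq\theta_m\}\ge\frac14$ for all $m$.
\end{itemize}
\end{lemma}
{\it Proof}. Let $\Lambda$ be the set of probability vectors on $\{1,\dots,d\}$ whose coordinates are multiples of $1/(8d)$. Then $|\Lambda|\le(8d+1)^d$, and every probability vector is within $\ell_1$-distance $\frac18$ of $\Lambda$.

For $\lambda\in\Lambda$ consider the zero-sum game on $Y\times Y$ with payoff
$$
G(y',y)=\sum_m\lambda_m{\bf 1}\{y'_m\preceq y_m\}.
$$
Since $G(y',y)+G(y,y')\ge1$, its value is at least $\frac12$. Let $\nu_\lambda$ be an optimal strategy of the first player, and put $F_{\lambda,m}(z)=\nu_\lambda\{y':y'_m\preceq z\}$. Thus $\sum_m\lambda_mF_{\lambda,m}(y_m)\ge\frac12$ for all $y\in Y$.

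Fix $y\in Y$. For every probability vector $\lambda'$, the nearest $\lambda\in\Lambda$ satisfies $\sum_m\lambda'_mF_{\lambda,m}(y_m)\ge\frac38$. A second use of the minimax theorem gives a probability vector $\beta^y$ on $\Lambda$ with
\begin{equation}\label{mix}
\sum_\lambda\beta^y_\lambda F_{\lambda,m}(y_m)\ge\tfrac38\quad\mbox{for all }m .
\end{equation}

Divide $Y$ into classes according to the integers $\lfloor8F_{\lambda,m}(y_m)\rfloor$, for all $\lambda$ and $m$. For fixed $m$, each coordinate of the vector $(\lfloor8F_{\lambda,m}(z)\rfloor)_{\lambda\in\Lambda}$ is non-decreasing in $z$. So this vector takes at most $8|\Lambda|+1$ values, and there are at most $(8|\Lambda|+1)^d\le e^{5d^3}$ classes.

Let $\Theta$ consist of the coordinatewise minima of the classes. Then (i) holds. If $\theta$ is the minimum of the class of $y$, then $F_{\lambda,m}(\theta_m)\ge F_{\lambda,m}(y_m)-\frac18$ for all $\lambda$ and $m$. By (\ref{mix}), the distribution $\nu=\sum_\lambda\beta^y_\lambda\nu_\lambda$ satisfies (ii). $\triangle$

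\medskip
Together, these lemmas reduce the mass by a factor $2^d$ at a cost that does not depend on $d$.

\begin{lemma}\label{block}
Let $\alpha\in\{1,2\}$, $q>0$, and let $d\ge1$ be an integer. Let $X$ be a finite family of dyadic profiles, each satisfying
$$
\rho(a)\le1,\qquad|a|_\alpha^\alpha\le q,\qquad|a|_2^2\le64/d^3 .
$$
Let $X_0$ consist of the profiles of mass at most $2^{-d}q$ that are contained in members of $X$. Then $\rho(X)\le C(1+\rho(X_0))$.
\end{lemma}
{\it Proof}. Put $q_m=2^{-m}q$. For $a\in X$ and $1\le m\le d$, let $y_m(a)$ be the first $z$ in the order $\preceq$ with $Q_a(z)\ge q_m$. If there is none, let $y_m(a)$ be a formal last element of the order. The stakes of $a$ that strictly precede $y_m(a)$ have total mass less than $q_m$.

Apply Lemma~\ref{cover} to the vectors $y(a)$. The families
$$
X_\theta=\{a\in X:\theta_m\preceq y_m(a)\mbox{ for all }m\},\qquad\theta\in\Theta,
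$$
cover $X$. We claim that
\begin{equation}\label{onebox}
\rho(X_\theta)\le64+\rho(X_0).
\end{equation}

Let $Z$ be admissible for $X_\theta$. Assign a step with stake $u$ to the least $m$ such that $\theta_m\preceq u$, or to class $0$ if there is no such $m$. This gives $Z=Z_0+Z_1+\dots+Z_d$. The stakes of $Z_0$ strictly precede $\theta_d$, so $Z_0$ is admissible for $X_0$. For $m\ge1$ the mass of $Z_m$ is at most $q_{m-1}=2q_m$. For $m=1$ this is an assumption, and for $m\ge2$ it holds because the stakes of $Z_m$ strictly precede $\theta_{m-1}$.

By the Hahn--Banach theorem, choose for each outcome a linear functional $f\le\|\cdot\|$ with $f(Z-Z_0)=\|Z-Z_0\|$. Put $g_m=Ef(Z_m)$, so that $E\|Z-Z_0\|=\sum_{m=1}^dg_m$. For $b\in X$ define
$$
S(b)=\{m:\ g_m>0,\ y_m(b)\preceq\theta_m\}.
$$
Every profile $a'$ of the process $\sum_{m\in S(b)}Z_m$ satisfies
$$
Q_{a'}(z)\le\sum_{m\in S(b),\ \theta_m\preceq z}2q_m\le4Q_b(z).
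$$
Indeed, if $m$ is the least index in this sum, then the sum is at most $4q_m$, and $y_m(b)\preceq z$ gives $Q_b(z)\ge q_m$. Lemma~\ref{exchange}, applied to four copies of $b$, now yields
$$
\sum_{m\in S(b)}g_m\le E\Big\|\sum_{m\in S(b)}Z_m\Big\|\le16\rho(b)\le16 .
$$
Average this inequality over $b$, using the distribution from Lemma~\ref{cover}(ii). Each positive $g_m$ is counted with probability at least $\frac14$. Hence $\sum_mg_m\le64$, which proves (\ref{onebox}).

Finally, combine the algorithms $A(X_\theta)$ by Hedge. By (\ref{hedge}) and Lemma~\ref{minimax},
$$
\tfrac12\rho(X)\le R(X)\le12(64+\rho(X_0))+\sqrt{64d^{-3}\cdot5d^3}.\quad\triangle
$$

Iterating Lemma~\ref{block} directly would multiply the constants. We avoid this by cutting the stakes into layers in each of which $\rho(X_0)$ is already bounded.

\begin{lemma}\label{level}
$\rho(W(B,k))\le CkB$.
\end{lemma}
{\it Proof}. By scaling the stakes we may take $B=1$. Fix a nonzero process admissible for $W(1,k)$, and let $X$ be the finite family of its profiles. Put
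$$
n=\min\{\max_{a\in X}|a|_1,\ N\}.
$$
Then $\ell(n)\le k$. Each $a\in X$ has $\rho(a)\le1$, and so $|a|_2^2\le4$ by (\ref{basic}).

For an integer $L\ge0$, let $z_L$ be the least power of two $z$ such that
\begin{equation}\label{threshold}
\sum_{u\in b,\ u\le z}u^2\ge8\cdot2^{-L}\quad\mbox{for some }b\in X,
\end{equation}
and let $z_L=\infty$ if there is none. Then $\infty=z_0\ge z_1\ge\dots$. In every $a\in X$, the squares of the stakes smaller than $z_L$ sum to less than $8\cdot2^{-L}$.

Define $L_0=0$, $d_r=\lceil2^{L_r/3}\rceil$ and $L_{r+1}=L_r+d_r$. Let layer $r$ consist of the steps with stakes in $[z_{L_{r+1}},z_{L_r})$. Apply Lemma~\ref{block} to the profiles of a nonempty layer, with
$$
\alpha=2,\qquad d=d_r,\qquad q=8\cdot2^{-L_r}\le64/d_r^3 .
$$
A profile $a$ of the corresponding family $X_0$ has mass at most $8\cdot2^{-L_{r+1}}$, and all its stakes are at least $z_{L_{r+1}}$. So $Q_a\le Q_b$, where $b$ is a fixed profile satisfying (\ref{threshold}) for $L=L_{r+1}$ and $z=z_{L_{r+1}}$. By Lemma~\ref{exchange}, $\rho(X_0)\le4$. Thus each layer has expected norm at most $C$.

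Stop at the first $r$ with $2^{L_r}\ge\lceil n\rceil^3$. The sequence $L_r$ increases, and $L_{r+2}\ge2^{L_r}$ once $L_r\ge30$. Hence $r\le C\ell(n)\le Ck$, and layers $0,\dots,r-1$ together contribute at most $Ck$.

The remaining stakes are smaller than $z_{L_r}$, and their squares sum to at most $8/\lceil n\rceil^3$. If $n=N$, their contribution is at most $C$ by Lemma~\ref{minimax} and by (\ref{hedge}) applied to the experts. Otherwise their sum is at most $n$. In this case apply Lemma~\ref{block} with $\alpha=1$, $q=n$ and $d=\lceil n\rceil$. Now $\rho(X_0)\le n2^{-d}\le1$ by (\ref{basic}), so the contribution is again at most $C$. $\triangle$

\medskip
We return to the proof of the theorem. The sequence $B_t$ does not decrease, and $k_t$ does not decrease while $B_t$ is constant. Put $y=\min\{|\hat a_T|_1/B_T,N\}$. While $B_t=2^{-j}B_T$ we have $k_t\le2\ell(2^jy)\le2(\ell(y)+j)$. The values of $k_t$ at the restarts of this period are distinct powers of two. So (\ref{restart}) and Lemma~\ref{level} give
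$$
\Reg_T\le C\sum_{j\ge0}2^{-j}B_T(\ell(y)+j)\le CB_T\,\ell(y).
$$
By (\ref{round}), $R(a_T)/12\le B_T\le8R(a_T)$, and by (\ref{basic}), $B_T\ge\max\hat a_T$. Therefore $y\le\min\{24v_T/R(a_T),T,N\}$, and the first assertion follows. The second follows from the first and from $\ell(2^jy)\le\ell(y)+j$. $\triangle$

\medskip
We now show that the iterated logarithm is not needed when the profile is summarized by its volume and its largest element.

\begin{theorem}\label{volume}
In every game there is an algorithm that satisfies, on every play with $v_T>0$,
$$
\Reg_T\le C\,M_T\,R_{\lfloor v_T/M_T\rfloor}.
$$
No algorithm can guarantee less than $M_TR_{\lfloor v_T/M_T\rfloor}$, even if it is told $v_T$ and $M_T$.
\end{theorem}
{\it Proof}. For the lower bound, play $\lfloor v_T/M_T\rfloor$ stakes equal to $M_T$, and spend the remaining volume with $x_t=0$.

For powers of two $V$ and $u$, let $\varphi(V,u)$ be the value of $\rho$ on the family of dyadic profiles with $|a|_1\le V$ and $\max a\le u$. Take a process admissible for this family and multiply its stakes by $2^j$. Then replace each stake $2^jw$ by $4^j$ stakes $w$, as in the case $\alpha=2$ of Lemma~\ref{exchange}. This shows that
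\begin{equation}\label{growth}
\varphi(4^jV,u)\ge2^{j-1}\varphi(V,u).
\end{equation}

We change the families used by PROFILE. Let $V_t$ and $B_t$ be the least powers of two with $V_t\ge|\hat a_t|_1$ and $B_t\ge\varphi(V_t,\hat M_t)$, where $\hat M_t=\max\hat a_t$. Let $W_t$ consist of the dyadic profiles with $|a|_1\le V_t$ and $\max a\le u$, where $u\le V_t$ is the largest power of two with $\varphi(V_t,u)\le B_t$. Restart when $(V_t,B_t)$ changes.

We have $\hat a_t\in W_t$ and $\rho(W_t)\le B_t$. The restarts with $V_t=V$ contribute at most $4\varphi(V,\hat M_T)$ to the sum in (\ref{restart}). Summing over $V$ with the help of (\ref{growth}), we get $\Reg_T\le C\varphi(V_T,\hat M_T)$.

By Lemma~\ref{exchange} with $\alpha=1$, $\varphi(V_T,\hat M_T)\le4\rho(b)$, where $b$ consists of $V_T/\hat M_T$ copies of $\hat M_T$. Since $V_T/\hat M_T\le8\lfloor v_T/M_T\rfloor$ and $\hat M_T\le2M_T$, subadditivity and Lemma~\ref{minimax} give $\rho(b)\le32M_TR_{\lfloor v_T/M_T\rfloor}$. $\triangle$

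\medskip
Call an algorithm {\it consistent} for a sequence of stakes $w_1>0,w_2,\dots$ if
$$
\limsup_{T\to\infty}\ \sup_{x_1,\dots,x_T\in K}\ \Reg_T/v_T\le0 .
$$
The next corollary says that advance information never decides whether consistency is possible.

\begin{corollary}\label{consistent}
For every game and every sequence of stakes, the following are equivalent:
\begin{itemize}
\item[(i)] some algorithm, which may depend on the whole sequence, is consistent;
\item[(ii)] $R_n=o(n)$, $v_t\to\infty$ and $\Fluc(t)\to0$;
\item[(iii)] the algorithms of Theorems~\ref{upper} and~\ref{volume} are consistent.
\end{itemize}
\end{corollary}
{\it Proof}. The last two conditions in (ii) are together equivalent to $M_T/v_T\to0$. So under (ii) the bound of Theorem~\ref{volume} is $o(v_T)$. This bound also dominates $R(a_T)$. Since $\delta\ell(1/\delta)\to0$ as $\delta\to0$, we obtain (iii). Clearly (iii) implies (i).

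Assume (i). The first paragraph of Appendix~\ref{app} shows that the worst-case regret on $w_1,\dots,w_T$ is at least $\frac12E\|Z\|$ for every process that uses these stakes in this order. Taking only one $x_t$ to be nonzero gives $M_T/v_T\to0$.

Suppose that $R_n\ne o(n)$. By Lemma~\ref{minimax}, for some $\eta>0$ and arbitrarily large $n$ there is a process $Z=Y_1+\dots+Y_n$ with unit stakes and $E\|Z\|\ge\eta n$. Choose a random functional $f\le\|\cdot\|$ with $f(Z)=\|Z\|$. Since $Ef(Y_j)\le1$, at least $\eta n/2$ indices have $Ef(Y_j)\ge\eta/2$. Take $n\ge2T/\eta$, give $T$ of these steps the stakes $w_1,\dots,w_T$ in order, and give the others stake zero. The new process has expected norm at least $\eta v_T/2$. This holds for every $T$ and contradicts (i). $\triangle$

\section{An example: linear experts}\label{example}

In this section we compute $R(a)$ in a familiar game, to show how much sharper the profile bound can be than the volume bound. Fix $1<r\le2$. Let $K$ be the unit ball of the sequence space $\ell_r$, and let the experts be the linear functionals of norm at most $1$. Then $\|z\|=2\|z\|_r$.

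The inequality $\frac12(|y+z|^r+|y-z|^r)\le|y|^r+|z|^r$, applied to each coordinate, gives $E\|Z\|_r^r\le|a|_r^r$ for every process admissible for $a$. Equality holds when all stakes are used with distinct basis vectors. So $\rho(a)=2|a|_r$, and by (\ref{round})
$$
|a|_r\le R(a)\le48|a|_r .
$$

Consider the growing stakes $w_t=(T/(T+1-t))^{1/r}$, $t\le T$. For fixed $r$ the volume is of order $T$, and $M_T=T^{1/r}$. The best guarantee in terms of these two numbers is of order $T^{2/r-1/r^2}$. Theorem~\ref{upper} gives $O((T\ln T)^{1/r}\log^*T)$. For $r=2$ these are $T^{3/4}$ and $\sqrt{T\ln T}\,\log^*T$.

In this particular game the bound $O(|a|_r)$ is also available through adaptive mirror descent, which uses the smoothness of the norm; compare~\cite{OP,RS}. Theorem~\ref{upper} needs neither such structure nor a formula for $R(a)$.

\section{Conclusion}

We have determined the worst-case value of knowing in advance which magnitudes of losses will occur. It is a factor of order $\log^*(1/\delta)$, where $\delta$ is the optimal regret per unit of volume. Knowing only the volume and the largest magnitude is worth a constant factor. In the quantitative results the informed learner is not told the order of the future stakes. Corollary~\ref{consistent} allows this as well.

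Several questions remain open. The set $K$ in Theorem~\ref{lower} is specially constructed. Is the iterated logarithm still necessary when $K$ is the unit ball of a normed space and the pool is the dual ball?

The symmetry of $K$ is used in Lemma~\ref{minimax} and, through (\ref{basic}), makes the cost of Hedge affordable. Without symmetry the minimax regret can be much smaller than $|a|_2$, and a different argument is needed.

Finally, the subroutines $A(W)$ are obtained from the minimax theorem. It would be useful to find broad classes of games in which the bound of Theorem~\ref{upper} is attained efficiently.

\appendix
\section{Proof of Lemma~\ref{minimax}}\label{app}

Let $Z$ be a process admissible for $W$. Present to an algorithm either the losses $\varepsilon_tw_tx_t$ or the losses $-\varepsilon_tw_tx_t$. In both cases its expected loss is zero. The two expected regrets are $-E\inf_iZ^i$ and $E\sup_iZ^i$, and their sum is $E\|Z\|$. Hence $\rho(W)\le2R(W)$.

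For the second assertion we may assume $\kappa=1$ and $\rho(W)<\infty$. We use the minimax and symmetrization method of~\cite{AABR,RST}. An additional truncation is needed because symmetrization changes the profile.

An algorithm is a function from finite histories to distributions. These functions form a convex set, which is compact in the product of the weak$^*$ topologies. The regret on a fixed play is affine and continuous on this set. By the minimax theorem~\cite{Fan}, it suffices to find, for each finitely supported distribution on admissible plays, an algorithm with expected regret at most $12\rho(W)$. Adding zero stakes, we may suppose that the plays have a common length.

Let $\bar s_t$ be the conditional mean of $s_t$ given the past. Choose $p_t$ with $\langle p_t,\bar s_t\rangle=\inf_i\bar s^i_t$. The expected regret is at most
\begin{equation}\label{bayes}
E\sup_i\sum_t(\bar s^i_t-s^i_t)\le E\Big\|\sum_t(s_t-\bar s_t)\Big\|,
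\end{equation}
where we used that the infimum of centered variables has nonpositive mean.

Generate the play as follows. At step $t$, draw two independent candidates $(w^+_t,x^+_t)$ and $(w^-_t,x^-_t)$ from the conditional distribution given the actual past. Then toss a fair sign $\varepsilon_t$ to select the actual one. Write $s^\pm_t=w^\pm_tx^\pm_t$. Given the actual play, the discarded loss vector has mean $\bar s_t$. By Jensen's inequality and symmetry, (\ref{bayes}) is at most
\begin{equation}\label{sym}
E\Big\|\sum_t\varepsilon_t(s^+_t-s^-_t)\Big\|\le2E\Big\|\sum_t\varepsilon_ts^+_t\Big\| .
\end{equation}
The last sum is a process if the two candidates of step $t$ are included in ${\cal F}_{t-1}$. However, it need not be admissible for $W$.

For a power of two $u$, let $N_u(t)$ and $N^+_u(t)$ count the occurrences of $u$ up to time $t$ among the actual stakes and among the stakes $w^+$, respectively. {\it Accept} a step with $w^+_t=u$ if fewer than $2N_u(t-1)$ such steps have been accepted before. Otherwise {\it reject} it. This rule is predictable. Divide the accepted steps with each stake alternately into two classes. The profile of each class is contained in the actual profile. So the accepted steps have expected norm at most $2\rho(W)$.

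Fix $u$ and put $D_t=N^+_u(t)-2N_u(t)$. If a step with stake $u$ is rejected at time $t$, then the number of such rejections so far is at most $D_{t-1}+1$.

Let $\pi$ be the conditional probability of the stake $u$ before the candidates of step $t$ are drawn. The variable $D_t$ increases by one with probability $\pi(1-\pi)/2$. It decreases by at least one with probability $\pi$, and otherwise it does not change. Thus $2^{D_t}$ is a supermartingale starting from $1$. Hence $P\{\max_tD_t\ge r\}\le2^{-r}$ and $E\max_tD_t\le1$.

So on average at most two steps with stake $u$ are rejected. If $M$ is the largest stake that can occur, the rejected steps have expected norm at most $\sum_{u\le M}2u\le4M\le4\rho(W)$. Therefore (\ref{sym}) is at most $2(2\rho(W)+4\rho(W))=12\rho(W)$. $\triangle$

\end{document}
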